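\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp exponents for the effect of momentum below $1/3$ on
residual-based extended randomized Kaczmarz methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much a constant Nesterov momentum parameter in a
fixed interval $[0,\bar\gamma]$, $\bar\gamma<1/3$, can change the iteration count
of the dual-space residual-based randomized extended Kaczmarz method for $AX=B$.
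Let $\kappa$ be the scaled condition number of $A$, and let $T_\gamma$ be the number
of iterations that guarantees mean-square accuracy $\varepsilon$ for all right-hand
sides and admissible starting matrices. For every $A$ without zero rows or columns
and $\varepsilon\le c\kappa^{-2}$, we prove
$T_\gamma\le C\kappa\sqrt{T_{\gamma'}}\log(1/\varepsilon)$. We then show that the
exponents are sharp for every pair $\gamma\ne\gamma'$ in the interval. In particular,
there are sparse, badly row-scaled matrices with $n$ columns on which the method with
a given positive momentum needs $O(n(n+\log(1/\varepsilon)))$ iterations, while the
method without momentum needs $\kappa^{1-\eta}=e^{\Omega(n)}$ iterations, with
$\eta>0$ as small as we wish. On other matrices the two methods exchange roles.
\end{abstract}

\section{Introduction}\label{sec1}

We study the iterative computation of the minimal-norm least squares solution
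$X_*=A^+B$ of
\begin{equation}\label{eq:main}
AX=B,\qquad A\in R^{m\times n},\quad B\in R^{m\times p}.
\end{equation}
The equation may be inconsistent and $A$ may be rank deficient. We assume only that
$A$ has no zero row or column, and we put
$\kappa^2=\|A\|_F^2/\lambda_{min}(A^TA)$, where $\lambda_{min}$ is the smallest
nonzero eigenvalue.

Strohmer and Vershynin \cite{SV} proved that the Kaczmarz method with rows sampled by
their squared norms has convergence factor $1-\kappa^{-2}$. They also gave a matching
lower bound over the first $O(\kappa^2)$ steps. Zouzias and Freris \cite{ZF} treated
inconsistent systems by adding a column iteration. Sampling by residuals was analyzed
by Gower et al.\ \cite{GMMN} and by Steinerberger \cite{St}. For squared residuals,
Steinerberger bounded the convergence factor through a ratio of fourth and second
moments, and left open whether this gives the optimal rate. Recently, Bao et
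al.\ \cite{Bao} applied residual-based sampling to both the rows and the columns of
\eqref{eq:main}. They obtained the DREK method and its variant MDREK, which has a
Nesterov momentum parameter $\gamma$.

The benefit of momentum in these methods is not understood. MDREK is faster than DREK
in every table of \cite{Bao}. However, the convergence theorem of \cite{Bao} requires
$\gamma=O(\kappa^{-2})$, and its convergence factor becomes worse as $\gamma$ grows.
Linear convergence with heavy ball momentum was proved for independent sampling by
Loizou and Richt\'arik \cite{LR} and for greedy sampling by Su et al.\ \cite{Su}.
Liu and Wright \cite{LW} obtained acceleration with a different scheme, whose
parameters depend on the spectrum. For classical constant momentum with one
independent sample per step, the lower bounds of \cite{Ki,LB,Mo} rule out more than a
constant gain on the least squares models considered there. One might therefore expect
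that a fixed small momentum, say $\gamma=0.01$, changes the iteration count of DREK by
at most a constant factor.

We show that this is false, and we find the exact exponent of the largest possible
change. Fix $\bar\gamma\in(0,1/3)$. \emph{All momentum parameters in this paper lie in
$[0,\bar\gamma]$.} Let $T_\gamma(\varepsilon)$ be the worst-case iteration count of
MDREK on a given matrix, defined in \eqref{eq:T}. Our results are the following.
\begin{enumerate}
\item For every $A$ and $\varepsilon\le c\kappa^{-2}$, we bound $T_\gamma$ from above
and below through a fourth-moment constant that does not depend on $\gamma$
(Theorem~\ref{thm1}). This gives
\begin{equation}\label{eq:cap}
T_\gamma(\varepsilon)\le C\kappa\sqrt{T_{\gamma'}(\varepsilon)}\,\log(1/\varepsilon).
\end{equation}
So momentum saves, or costs, at most a factor $C\kappa\log(1/\varepsilon)$.
\item For all $\gamma\ne\gamma'$, $r\in[0,2)$ and $\eta>0$, we construct matrices with
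$\kappa\to\infty$ on which $T_{\gamma'}$ is at most $\kappa^r$ up to logarithms, while
$T_\gamma$ is at least of order $\kappa^{1+r/2-\eta}$ for $\varepsilon<1/8$
(Theorem~\ref{thm2} and Corollary~\ref{cor2}). Thus the exponents in \eqref{eq:cap} are
sharp over the whole range.
\end{enumerate}
The case $r=0$ shows that any fixed positive momentum in the interval can save a factor
exponential in $n$, and can also lose such a factor. With norm sampling, the same
momentum changes the count by at most a logarithm (Remark~\ref{rem1}). We know of no
earlier separation of this kind for Kaczmarz methods.

Three of our tools are classical: the energy argument behind the restriction
$\gamma<1/3$, which goes back to Alvarez and Attouch \cite{AA}; the auxiliary sequence
$z$ below, see \cite{GFJ}; and the perturbed test functions of averaging theory
\cite{Ku}.

We use the following notation. We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the
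Frobenius norm and inner product, $A_{i,:}$ and $A_{:,j}$ for rows and columns, and
$R(A)$ for the range. We put $B^\perp=B-AX_*$. A matrix in $R^{n\times p}$ is
\emph{admissible} if its columns lie in $R(A^T)$. The change of a quantity $\Theta$ in
one step is $\Delta\Theta$. The letters $c,C$ denote positive constants that depend
only on $\bar\gamma$ and may change from line to line.

The rest of the paper has three parts. Section~\ref{sec2} recalls the methods and
proves the bounds that hold for all matrices. Section~\ref{sec3} constructs the
extremal examples, and Section~\ref{sec4} concludes.

\section{Two-sided bounds for the dual-space residual-based methods}\label{sec2}

The MDREK method of \cite{Bao} is stated in Algorithm~\ref{alg1}. DREK is the case
$\gamma=0$. When the denominator of a probability vanishes, the corresponding
correction is taken to be zero.

\begin{algorithm}[ht]
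\caption{MDREK method for $AX=B$ \cite{Bao}}\label{alg1}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $A$, $B$, $\gamma$, an admissible $X^{(0)}=Y^{(0)}$, and $Z^{(0)}=B$
\For{$k=0,1,2,\dots$}
\State Draw $j$ with probability $|A_{:,j}^TZ^{(k)}|^2/|A^TZ^{(k)}|^2$
\State $Z^{(k+1)}=Z^{(k)}-A_{:,j}A_{:,j}^TZ^{(k)}/|A_{:,j}|^2$
\State Draw $i$ with probability $|r^{(k)}_{i,:}|^2/|r^{(k)}|^2$, where $r^{(k)}=B-AY^{(k)}-Z^{(k+1)}$
\State $X^{(k+1)}=Y^{(k)}+A_{i,:}^Tr^{(k)}_{i,:}/|A_{i,:}|^2$
\State $Y^{(k+1)}=X^{(k+1)}+\gamma(X^{(k+1)}-X^{(k)})$
\EndFor
\end{algorithmic}
\end{algorithm}

For fixed $A$ and $p$, let $T_\gamma(\varepsilon)$ be the least integer $T\ge0$ such that
\begin{equation}\label{eq:T}
E|X^{(k)}-X_*|^2\le\varepsilon\,\cI,\qquad \cI=|X^{(0)}-X_*|^2+|X_*|^2,
\end{equation}
for all $k\ge T$, all $B$ and all admissible $X^{(0)}$. The two terms of $\cI$ are the
ones that appear in the error bound of \cite{Bao}.

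If $Z^{(k+1)}=B^\perp$, then the pair $y=Y^{(k)}-X_*$, $u=Y^{(k)}-X^{(k)}$ makes one
step of the following \emph{error recursion}. Draw $i$ with probability
$|A_{i,:}y|^2/|Ay|^2$ and set
\begin{equation}\label{eq:rec}
g=g_i=\frac{A_{i,:}^TA_{i,:}y}{|A_{i,:}|^2},\qquad u'=\gamma(u-g),\qquad y'=y-g+u'.
\end{equation}
The matrices $y$ and $u$ stay admissible. Put
\[
x=y-u,\qquad z=y+\frac{\gamma}{1-\gamma}u,\qquad V(y,u)=(1-\gamma)^2|z|^2+|u|^2 .
\]
Here $x$ is the error of $X^{(k)}$. The function $\sqrt V$ is a norm on pairs $(y,u)$, and
\begin{equation}\label{eq:V}
\Delta z=-\frac{g}{1-\gamma},\qquad |y|\le2\sqrt V,\qquad |x|\le3\sqrt V,\qquad
V\le2(|y|^2+|u|^2).
\end{equation}

We need two lemmas about this recursion. Let $c_0=(1-3\bar\gamma)/4$.

\begin{lemma}\label{lem1}
Let $\Pi$ be an orthogonal projector on $R^n$ and $V_\Pi=V(\Pi y,\Pi u)$. Every step of
\eqref{eq:rec} satisfies
\[
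\Delta V_\Pi\le-c_0\big(|g|^2+|\Pi u|^2\big)+2|\ip{(I-\Pi)g}{y}|.
\]
If $\Pi g=0$, then also $\Delta V_\Pi\le-c_0|\Pi u|^2$. Taking $\Pi=I$ shows that $V$
never increases.
\end{lemma}

\begin{proof}
Put $h=\Pi((1-\gamma)u+\gamma g)$. Expanding the squares gives
\[
\Delta V_\Pi=-\frac{1-3\gamma}{1-\gamma}|\Pi g|^2-\frac{1+\gamma}{1-\gamma}|h|^2
-2(1-\gamma)\ip{\Pi g}{y-g}.
\]
Since $|\Pi u|\le\frac32|h|+\frac12|\Pi g|$, we have
$|\Pi g|^2+|\Pi u|^2\le4(|\Pi g|^2+|h|^2)$. Hence the first two terms sum to at most
$-c_0(|\Pi g|^2+|\Pi u|^2)$, which proves the second assertion. Since
$\ip{g}{y-g}=0$, we also have
$-\ip{\Pi g}{y-g}=\ip{(I-\Pi)g}{y}-|(I-\Pi)g|^2$. This gives the first assertion.
\end{proof}

Let $w_i=|A_{i,:}|^2/|A|^2$, and define
\[
\mu_q(y)=\sum_iw_i\Big(\frac{|A_{i,:}y|}{|A_{i,:}|}\Big)^q,\qquad
\nu(A)=\min\big\{\sqrt{\mu_4(y)}:\ y\text{ admissible},\ |y|=1\big\}.
\]
For admissible $y\ne0$, the Cauchy--Schwarz inequality gives
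\begin{equation}\label{eq:mom}
E|g|^2=\frac{\mu_4(y)}{\mu_2(y)}\ge\sqrt{\mu_4(y)}\ge\mu_2(y)=\frac{|Ay|^2}{|A|^2}
\ge\kappa^{-2}|y|^2 .
\end{equation}
The first identity is the one used in \cite{St}. It follows that
$\kappa^{-2}\le\nu(A)\le1$.

\begin{lemma}\label{lem2}
The error recursion has the following properties.
\begin{enumerate}
\item[(1)] In each step, $EV(y',u')\le(1-c_0\nu(A)/2)V(y,u)$.
\item[(2)] Start from $(y_*,0)$, where $y_*$ attains $\nu(A)$. With probability at least
$1/2$, we have $|x^{(k)}|\ge1/2$ for all $k\le c(\nu(A)\kappa)^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem1} and \eqref{eq:mom} give $E\Delta V\le-c_0\nu(A)(|y|^2+|u|^2)$, so (1)
follows from \eqref{eq:V}.

For (2), put $\tilde V=V(y-y_*,u)$, which starts at $0$. Let
$a_i=|A_{i,:}y|/|A_{i,:}|$ and $b_i=|A_{i,:}y_*|/|A_{i,:}|$. A step on row $i$ gives
\[
\Delta\tilde V=\Delta V+2(1-\gamma)\ip{g}{y_*}\le-c_0a_i^2+2a_ib_i .
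\]
This row has probability $w_ia_i^2/\mu_2(y)$, and $2a^3b-c_0a^4\le Cb^4$. Hence
$E\Delta\tilde V\le C\nu(A)^2/\mu_2(y)$. As long as $\tilde V\le1/36$, \eqref{eq:V} gives
$|y|\ge2/3$ and $|x|\ge1/2$, and then $E\Delta\tilde V\le C(\nu(A)\kappa)^2$. Stop the
process when $\tilde V$ first exceeds $1/36$. By Markov's inequality, this happens by
time $k$ with probability at most $Ck(\nu(A)\kappa)^2$.
\end{proof}

\begin{theorem}\label{thm1}
Let $\nu=\min\{\nu(A),\nu(A^T)\}$. For every $\gamma\in[0,\bar\gamma]$ and
$0<\varepsilon\le c\kappa^{-2}$,
\[
\frac{c}{\nu^2\kappa^2}\le T_\gamma(\varepsilon)\le\frac C\nu\log\frac1\varepsilon .
\]
\end{theorem}

\begin{proof}
We begin with the upper bound. Put $\rho=1-c_0\nu/2$. The matrix
$\zeta^{(k)}=Z^{(k)}-B^\perp$ follows the error recursion of $A^T$ with zero momentum,
starting from $AX_*$. By Lemma~\ref{lem2},
$E|A^+\zeta^{(k)}|^2\le\kappa^2\rho^k|X_*|^2$.

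Let $\tilde y^{(k)}=Y^{(k)}-X_*+A^+\zeta^{(k)}$ and $u^{(k)}=Y^{(k)}-X^{(k)}$. Since
\begin{equation}\label{eq:res}
r^{(k)}=-A(Y^{(k)}-X_*)-\zeta^{(k+1)}=-A\big(Y^{(k)}-X_*+A^+\zeta^{(k+1)}\big),
\end{equation}
lines 4--6 of the algorithm form one step of \eqref{eq:rec}, from
$(\tilde y^{(k)}+A^+(\zeta^{(k+1)}-\zeta^{(k)}),u^{(k)})$ to
$(\tilde y^{(k+1)},u^{(k+1)})$. Put $e_k=(EV(\tilde y^{(k)},u^{(k)}))^{1/2}$.
Lemma~\ref{lem2} and Minkowski's inequality give
\[
e_{k+1}\le\sqrt\rho\,\big(e_k+2\kappa\rho^{k/2}|X_*|\big),\qquad e_0\le|X^{(0)}|.
\]
Thus $e_k\le\rho^{k/2}(|X^{(0)}|+2k\kappa|X_*|)$, and
\begin{equation}\label{eq:up}
EV(Y^{(k)}-X_*,u^{(k)})\le C(k+1)^2\kappa^2\rho^k\,\cI .
\end{equation}
Since $(k+1)^2\rho^{k/2}\le C\nu^{-2}\le C\kappa^4$, we get
$E|X^{(k)}-X_*|^2\le C\kappa^6\rho^{k/2}\cI$. This proves the upper bound.

For the lower bound, write $T=T_\gamma(\varepsilon)$ and note that $T\ge1$. Taking $B=0$
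and $X^{(0)}=y_*$, Lemma~\ref{lem2} gives $T\ge c(\nu(A)\kappa)^{-2}$.

Next let $B$ attain $\nu(A^T)$ and let $X^{(0)}=0$. Then $|A|^2\cI\le2\kappa^2$. Put
$k=T+1$, so that \eqref{eq:T} holds at times $k-1$, $k$ and $k+1$. By \eqref{eq:mom},
$E|r^{(k)}|^2\le|A|^2E|X^{(k+1)}-Y^{(k)}|^2$. Together with \eqref{eq:res}, this yields
\[
E|\zeta^{(T+2)}|^2\le C|A|^2\varepsilon\cI\le C\kappa^2\varepsilon<1/8 .
\]
Lemma~\ref{lem2}, applied to $A^T$, now forces $T+2>c(\nu(A^T)\kappa)^{-2}$. As
$T+2\le3T$, the proof is complete.
\end{proof}

\begin{corollary}\label{cor1}
Inequality \eqref{eq:cap} holds for all $\gamma,\gamma'\in[0,\bar\gamma]$ and
$0<\varepsilon\le c\kappa^{-2}$.
\end{corollary}

\begin{proof}
The lower bound for $\gamma'$ gives $1/\nu\le C\kappa\sqrt{T_{\gamma'}(\varepsilon)}$.
Insert this into the upper bound for $\gamma$.
\end{proof}

\begin{remark}\label{rem1}
Suppose that rows and columns are drawn by their squared norms instead. Then
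$E|g|^2=\mu_2(y)$, and in Lemma~\ref{lem2} we get $E\Delta\tilde V\le C\mu_2(y_*)$.
Choosing $y_*$ to minimize $\mu_2$, the same proof gives
$c\kappa^2\le T_\gamma(\varepsilon)\le C\kappa^2\log(1/\varepsilon)$ for all $\gamma$
and $\varepsilon$ as above. So the separation in the next section is caused by the
residual-based sampling.
\end{remark}

\section{Extremal examples}\label{sec3}

In this section, we build matrices on which a prescribed parameter $\gamma_*$ is fast
and every parameter at a fixed distance from it is slow.

\begin{example}\label{ex1}
Fix $\gamma_*\in[0,\bar\gamma]$, numbers $H\ge M\ge2$ and $D\ge1$, and an integer
$L\ge2$. Let $n=3L+1$, and index the coordinates of $R^n$ by $0,\dots,3L$. For
$1\le\ell\le L$, define the linear forms
\[
\xi_0(x)=D^{-1}x_{0,:},\quad \xi_\ell(x)=M^{2\ell}x_{\ell,:},\quad
\pi_\ell(x)=HM^{2\ell}x_{L+\ell,:},\quad \varphi_\ell(x)=HM^{2\ell}x_{2L+\ell,:}.
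\]
Suppressing the index $\ell$, put
\[
\sigma=M\xi_{\ell-1}+\xi_\ell,\qquad t_+=\sigma+\pi_\ell,\qquad t_-=\sigma-\pi_\ell,
\qquad t_0=M\xi_{\ell-1}-\xi_\ell .
\]
Let $\beta_\pm=2^{-1/2}$, $\beta_0=1$, $\chi_\pm^2=\gamma_*/(1-\gamma_*)$ and
$\chi_0^2=1/(4(1-\gamma_*))$. We identify a row of $A$ with the linear form it defines.
The matrix $A\in R^{13L\times n}$ has $L$ levels. Level $\ell$ consists of the following
thirteen rows, where $a\in\{+,-,0\}$ and both signs are taken:
\[
\underbrace{\beta_a(t_a\pm\chi_a\varphi_\ell)}_{\text{six working rows}},\qquad
\underbrace{H\beta_a(t_a\pm H^2\varphi_\ell)}_{\text{six idle rows}},\qquad
\underbrace{H^4\varphi_\ell}_{\text{one reset row}} .
\]
Each row has at most four nonzero entries. The contribution of level $\ell$ to $|Ax|^2$ is
\begin{equation}\label{eq:gram}
(1+H^2)\big(4M^2|\xi_{\ell-1}|^2+4|\xi_\ell|^2+2|\pi_\ell|^2\big)
+\big(H^8+4H^6+2\chi_+^2+2\chi_0^2\big)|\varphi_\ell|^2 .
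\end{equation}
Hence the columns of $A$ are nonzero and orthogonal, and $\kappa\asymp DM^{2L}$ with
constants that depend only on $M$ and $H$.
\end{example}

We first describe the mechanism informally; the proofs do not rely on this description.
Idle rows are chosen often and barely move the iterate. So the momentum from one working
step dies out before the next, and a working step on $t_\pm$ acts as a projection with
relaxation parameter
\[
s=\frac{1-\gamma_*}{1-\gamma}.
\]
For $p=1$, the rows with $t_\pm$ pull $\xi_\ell$ toward $-M\xi_{\ell-1}$ with force
$t_+^3+t_-^3=8\sigma^3-6\sigma t_+t_-$. The rows with $t_0$ pull it toward
$M\xi_{\ell-1}$ with force $8t_0^3$. If $s=1$, then $t_+t_-\approx0$ and the two forces
balance at $\xi_\ell=0$, as in a balanced Wheatstone bridge. Level $\ell+1$ is then not
excited. If $s\ne1$, then $t_+t_-$ has a nonzero average and $|\xi_\ell|$ becomes
comparable to $M|\xi_{\ell-1}|$. The residual grows from level to level, and nearly all
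iterations are spent on tiny corrections in the last levels.

We now set up the proofs. Constants $c_M,C_M$ may depend on $M$ as well as on
$\bar\gamma$, and constants $c',C'$ may also depend on $H$. None depends on $L$, $D$ or
$p$. A linear form written without an argument is evaluated at $y$. For $1\le\ell\le L$,
put
\begin{gather*}
J_\ell=\max\{M|\xi_{\ell-1}|,|\xi_\ell|\},\qquad
U_\ell=\max\{J_\ell,|\pi_\ell|,H^2|\varphi_\ell|\},\qquad \cR=|Ay|^2,\\
v_\ell^2=|\xi_{\ell-1}(u)|^2+|\xi_\ell(u)|^2+|\pi_\ell(u)|^2+|\varphi_\ell(u)|^2,\qquad
W_\ell=U_\ell^4+\cR v_\ell^2,\\
F_\ell^\pm=N(t_+)+N(t_-)\pm8N(t_0),\qquad\text{where }N(t)=|t|^2t .
\end{gather*}
These level quantities are zero for $\ell\notin\{1,\dots,L\}$. For $0\le\ell\le L$, put
$b_\ell=F_\ell^-+M^{-3}F_{\ell+1}^+$. Let $d_0=D^2$ and $d_\ell=1$ for $\ell\ge1$. By
\eqref{eq:gram},
\begin{equation}\label{eq:R}
H^2\sum_\ell U_\ell^2\le\cR\le CH^4\sum_\ell U_\ell^2 .
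\end{equation}
For a function $\Theta$ of $(y,u)$, let $\Delta_i\Theta$ be its change when row $i$ is
chosen, and define
\[
\cL\Theta=\sum_i|A_{i,:}y|^2\Delta_i\Theta=\cR\,E\Delta\Theta .
\]

Write a working or idle row of level $\ell$ as $\beta q$, where $q=t_a+\chi\varphi_\ell$.
The coefficient vector of $q$ has squared norm $H^2M^{4\ell}\Lambda$, where
$\Lambda=\chi^2+1_{a\ne0}+O(H^{-2})$ and $\Lambda\ge1/4$. Its correction $g$ therefore
satisfies
\begin{equation}\label{eq:step}
\xi_{\ell-1}(g)=\frac{q}{d_{\ell-1}M^3H^2\Lambda},\quad
\xi_\ell(g)=\frac{\pm q}{H^2\Lambda},\quad
\pi_\ell(g)=\frac{aq}{\Lambda},\quad
|g|^2=\frac{|q|^2}{H^2M^{4\ell}\Lambda}.
\end{equation}
Here $a$ is read as $1$, $-1$ or $0$, and the sign in $\xi_\ell(g)$ is negative exactly
when $a=0$. We always have $|q|\le CU_\ell$. Moreover,
\begin{equation}\label{eq:rows}
\begin{aligned}
&\text{working rows:}&&q=t_a+O(H^{-2}U_\ell),\quad
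\frac{\beta^2}{(1-\gamma_*)\Lambda}=O(H^{-2})+
\begin{cases}1/2,&a\ne0,\\4,&a=0;\end{cases}\\
&\text{idle rows:}&&\beta^2/\Lambda\le H^{-2}.
\end{aligned}
\end{equation}
The correction of the reset row has only a $\varphi_\ell$ component. Since
$|t+\chi\varphi|^4+|t-\chi\varphi|^4\ge2|t|^4$, the working rows and the reset row give
\begin{equation}\label{eq:diss}
H^2M^{4\ell}\sum_{i\in\text{level }\ell}|A_{i,:}y|^2|g_i|^2
\ge c\sum_a|t_a|^4+H^8|\varphi_\ell|^4\ge cU_\ell^4 .
\end{equation}

Both parts of Theorem~\ref{thm2} rest on the next lemma. Let $\Pi_\ell$ be the projector
onto the coordinates $L+\ell$ and $2L+\ell$, and define
\[
\Psi_\ell=\min\{|t_+(z)|,|t_-(z)|\}^2,\qquad
G_\ell=H^2M^{4\ell}V_{\Pi_\ell}+|\xi_{\ell-1}(u)|^2+|\xi_\ell(u)|^2 .
\]

\begin{lemma}\label{lem3}
Let $\err_\ell$ denote any quantity of absolute value at most
$C_MH^{-1}(W_{\ell-1}+W_\ell+W_{\ell+1})$, and put $S=|t_+|^4+|t_-|^4$. For
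$1\le\ell\le L$,
\begin{align}
H^2d_\ell\,\cL|\xi_\ell(z)|^2&=-2s\ip{\xi_\ell}{b_\ell}+\err_\ell,\label{g1}\\
H^2\cL\ip{\xi_{\ell-1}(z)}{\xi_\ell(z)}
&=-s\ip{\xi_{\ell-1}}{b_\ell}-sd_{\ell-1}^{-1}\ip{\xi_\ell}{b_{\ell-1}}+\err_\ell,\label{g2}\\
\cL\Psi_\ell&\le-|t_+|^2|t_-|^2+(1-s)^2S+\err_\ell,\label{g3}\\
\cL|\pi_\ell(z)|^2&=s\ip{t_+}{t_-}\big(|t_+|^2+|t_-|^2\big)-s(1-s)S+\err_\ell,\label{g4}\\
\cL G_\ell&\le-cW_\ell+CJ_\ell^4+\err_\ell.\label{g5}
\end{align}
Identity \eqref{g1} also holds for $\ell=0$.
\end{lemma}

\begin{proof}
Let $\bar U$ and $\bar v$ be the maxima of $U_j$ and $v_j$ over $|j-\ell|\le1$. By
\eqref{eq:R}, $\bar U\bar v\le H^{-1}\sqrt\cR\,\bar v$. Hence
\begin{equation}\label{eq:small}
C_M\big(H^{-2}\bar U^4+\bar U^3\bar v+\bar U^2\bar v^2\big)=\err_\ell .
\end{equation}

Only the rows of levels $j$ and $j+1$ have $\xi_j(g)\ne0$. By \eqref{eq:V},
\eqref{eq:step} and \eqref{eq:rows},
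\begin{equation}\label{eq:drift}
\begin{gathered}
H^2d_j\,\cL\xi_j(z)=-sb_j+O\big(H^{-2}(U_j^3+U_{j+1}^3)\big),\\
H^2d_j\sum_i|A_{i,:}y|^2|\xi_j(g_i)|^2\le CH^{-2}(U_j^4+U_{j+1}^4).
\end{gathered}
\end{equation}
Expand the increments of the products in \eqref{g1} and \eqref{g2}. The second-order
terms are $\err_\ell$ by \eqref{eq:drift}. In the first-order terms, replacing
$\xi_j(z)$ by $\xi_j(y)$ costs at most $C\bar U^3\bar v$. This proves both identities.

Next let $\mathbf t=(t_+,t_-)$. Both $\Psi_\ell$ and $|\pi_\ell(z)|^2$ have the form
$\Theta(\mathbf t(z))$, where
\[
|\Theta(\mathbf t)-\Theta(\mathbf t')|\le(|\mathbf t|+|\mathbf t'|)\,|\mathbf t-\mathbf t'|.
\]
We also have $|\mathbf t(z)-\mathbf t(y)|\le C_M\bar v$ and
$|\mathbf t(g_i)|\le C_M\bar U$. Consider first all rows except the four working rows of
level $\ell$ with $a\ne0$. By \eqref{eq:step} and \eqref{eq:rows}, they satisfy
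$\sum|A_{i,:}y|^2|\mathbf t(g_i)|\le C_MH^{-2}\bar U^3$, so they contribute $\err_\ell$.

The two working rows with $a=+$ have total weight $|t_+|^2+O(H^{-4}U_\ell^2)$. Each
changes $\mathbf t(z)$ by $(-st_+,st_+)+O(H^{-2}U_\ell)$. The case $a=-$ is symmetric. By
\eqref{eq:small},
\begin{align*}
\cL\Theta={}&|t_+|^2\big(\Theta((1-s)t_+,\,t_-+st_+)-\Theta(\mathbf t)\big)\\
&+|t_-|^2\big(\Theta(t_++st_-,\,(1-s)t_-)-\Theta(\mathbf t)\big)+\err_\ell .
\end{align*}
For $\Theta=\min\{|t_+|,|t_-|\}^2$ this gives \eqref{g3}, because
$(|t_+|^2+|t_-|^2)\Theta\ge|t_+|^2|t_-|^2$. For $\Theta=|t_+-t_-|^2/4$ the main term is
$-s\ip{t_+-t_-}{N(t_+)-N(t_-)}+s^2S$, which gives \eqref{g4}.

Finally, apply Lemma~\ref{lem1} with $\Pi=\Pi_\ell$. Rows outside level $\ell$ have
$\Pi g=0$, and the reset row of level $\ell$ has $(I-\Pi)g=0$. The other rows of level
$\ell$ satisfy $H^2M^{4\ell}|\ip{(I-\Pi)g}{y}|\le2|q|J_\ell/\Lambda$. With
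\eqref{eq:diss}, we obtain
\[
H^2M^{4\ell}\cL V_\Pi\le-cU_\ell^4-c_0\cR\big(|\pi_\ell(u)|^2+|\varphi_\ell(u)|^2\big)
+CU_\ell^3J_\ell .
\]
For $j\in\{\ell-1,\ell\}$, we have $|\xi_j(u')|^2\le\frac29(|\xi_j(u)|^2+|\xi_j(g)|^2)$.
By \eqref{eq:drift}, $\cL|\xi_j(u)|^2\le-\frac12\cR|\xi_j(u)|^2+\err_\ell$. Adding these
estimates and applying Young's inequality to $U_\ell^3J_\ell$ proves \eqref{g5}.
\end{proof}

Lemma~\ref{lem3} controls fourth moments, whereas the number of iterations is governed
by second moments. To pass from one to the other, we bound sixth moments.

\begin{lemma}\label{lem4}
Let $1\le\ell\le L$, let $\Pi$ be the projector onto the coordinates $j,L+j,2L+j$ with
$\ell\le j\le L$, and put $Q=M^{4\ell}V_\Pi$. Then
\[
H^2\cL(Q^2)\le CM^6|\xi_{\ell-1}|^6-c|\xi_\ell|^6 .
\]
\end{lemma}

\begin{proof}
Put $\alpha=M|\xi_{\ell-1}|$, $\rho=M^{2\ell}|\Pi y|$ and $v=M^{2\ell}|\Pi u|$. By
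\eqref{eq:V}, $c(\rho^2+v^2)\le Q\le2(\rho^2+v^2)$.

Rows below level $\ell$ have $\Pi g=0$. Rows above level $\ell$ and the reset row of
level $\ell$ have $(I-\Pi)g=0$. For a row $\beta q$ of level $\ell$,
\[
2M^{4\ell}|\ip{(I-\Pi)g}{y}|\le\frac{2|q|\alpha}{H^2\Lambda}
\le\frac{c_0}2M^{4\ell}|g|^2+\frac{C\alpha^2}{H^2\Lambda}\,1_{|q|\le4\alpha/c_0}.
\]
Let $e_i$ be the last term for these rows, and let $e_i=0$ for all other rows.
Lemma~\ref{lem1} gives
\[
\Delta_iQ\le e_i-f_i,\qquad
f_i=\frac{c_0}2\big(v^2+M^{4\ell}|g_i|^2\,1_{\text{level of }i\,\ge\,\ell}\big).
\]
We have $e_i\le C\alpha^2$ and $\sum_i|A_{i,:}y|^2e_i\le CH^{-2}\alpha^4$. Moreover
$\cR\ge\alpha^2$ and $\rho^2\le3\sum_{j\ge\ell}M^{-4(j-\ell)}U_j^2$. By \eqref{eq:diss} and
the Cauchy--Schwarz inequality,
\[
H^2\sum_i|A_{i,:}y|^2f_i\ge c\Big(\alpha^2v^2+\sum_{j\ge\ell}M^{-4(j-\ell)}U_j^4\Big)
\ge c(\alpha^2v^2+\rho^4).
\]
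The new value of $Q$ lies in $[0,Q+e_i-f_i]$, so its square is at most
$(Q+e_i)(Q+e_i-f_i)\le(Q+e_i)^2-Qf_i$. Therefore
\[
H^2\cL(Q^2)\le C\alpha^4(\rho^2+v^2+\alpha^2)-c(\rho^6+\alpha^2v^4)\le C\alpha^6-c\rho^6,
\]
where the last step uses Young's inequality. Since $\rho\ge|\xi_\ell|$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm2}
Let $\gamma_*\in[0,\bar\gamma]$ and $\delta,\eta\in(0,1)$. There are $M$, $H$ and $C'$,
depending only on $\bar\gamma,\delta,\eta$, such that the matrix of Example~\ref{ex1} has
the following properties for all $L\ge2$, $D\ge1$ and $p\ge1$.
\begin{enumerate}
\item[(1)] For all $\varepsilon\in(0,1)$, we have
$T_{\gamma_*}(\varepsilon)\le C'D^2L\log(\kappa/\varepsilon)$.
\item[(2)] Let $\gamma\in[0,\bar\gamma]$ satisfy $|\gamma-\gamma_*|\ge\delta$. Let
$X^{(0)}=0$ and $B=[A_{:,0},0,\dots,0]+B^\perp$, where $A^TB^\perp=0$. With probability at
least $1/2$, the iterates of Algorithm~\ref{alg1} satisfy
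\[
|X^{(k)}-X_*|^2\ge\tfrac12|X_*|^2\qquad\text{for all }k\le D^2M^{(2-\eta)L}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We choose three parameters in order: a small $\theta\in(0,1)$ depending on $\bar\gamma$
and $\delta$, then a large $M\ge\theta^{-2}$, and finally a large $H$.

\medskip\noindent\emph{Proof of (1).}
Here $s=1$. Put $m_\ell=\min\{|t_+|,|t_-|\}$. Since $t_++t_-=2\sigma$, we have
$N(t_+)+N(t_-)=8N(\sigma)+O(U_\ell^2m_\ell)$. For any vectors $a,b$,
\[
\ip{b}{N(b+a)+N(b-a)}=2(|a|^2+|b|^2)|b|^2+4\ip ab^2\ge2|b|^4 .
\]
We use this with $(a,b)=(M\xi_{\ell-1},\xi_\ell)$ and with
$(a,b)=(\xi_\ell,M\xi_{\ell-1})$. It gives
\[
\sum_{\ell=0}^L\ip{\xi_\ell}{b_\ell}
=\sum_{\ell=1}^L\Big(\ip{\xi_\ell}{F_\ell^-}+M^{-3}\ip{\xi_{\ell-1}}{F_\ell^+}\Big)
\ge\sum_{\ell=1}^L\big(16M^{-4}J_\ell^4-CU_\ell^3m_\ell\big).
\]
Define
\[
\Phi=H^2\sum_{\ell=0}^Ld_\ell|\xi_\ell(z)|^2+\sum_{\ell=1}^L(K_1\Psi_\ell+K_2G_\ell).
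\]
By \eqref{g1}, \eqref{g3} and \eqref{g5},
\[
\cL\Phi\le\sum_{\ell=1}^L\Big((CK_2-32M^{-4})J_\ell^4+CU_\ell^3m_\ell-K_1m_\ell^4
-cK_2W_\ell+\frac{C_M(1+K_1+K_2)}{H}W_\ell\Big).
\]
Choose $K_2>0$, depending on $M$, so that the first coefficient is nonpositive. By
Young's inequality, we can then choose $K_1$ so that
$CU_\ell^3m_\ell-K_1m_\ell^4\le\frac13cK_2U_\ell^4$. For large $H$ we obtain
$\cL\Phi\le-c_M\sum_\ell W_\ell$.

If $\cR>0$, divide by $\cR$, and use \eqref{eq:R} and
$\sum U_\ell^4\ge(\sum U_\ell^2)^2/L$. This gives
\[
E\Delta\Phi\le-\frac{c'}L\sum_\ell(U_\ell^2+v_\ell^2)\le-\frac{c'}{D^2L}\Phi .
\]
If $\cR=0$, then $y=0$, $z$ does not move, and each $G_\ell$ decreases by
$(1-\gamma^2)v_\ell^2$. So the same bound holds. The definition of $\Phi$ also gives
$c'\kappa^{-2}V\le\Phi\le C'\kappa^2V$.

The columns of $A$ are orthogonal. Hence a column that has been selected keeps zero
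residual, and $Z^{(k)}=B^\perp$ for $k\ge n$. From then on the algorithm follows
\eqref{eq:rec}. Using \eqref{eq:up} at time $n$, and $n\le\kappa^2$, we get
\[
E|X^{(k)}-X_*|^2\le C'\kappa^{10}\Big(1-\frac{c'}{D^2L}\Big)^{k-n}\cI\qquad(k\ge n).
\]
This proves (1).

\medskip\noindent\emph{Proof of (2).}
The first column step selects $A_{:,0}$ and gives $Z^{(1)}=B^\perp$. Thus the error
follows \eqref{eq:rec} from the start, and only its first column is nonzero. The
recursion commutes with multiplication by nonzero scalars. We may therefore take $p=1$
and start from $u=0$ and $\xi_0(y)=1$, with all other coordinates of $y$ equal to zero.

\smallskip\noindent\emph{Step 1: stopping the process.}
Since $V$ never increases, $|z|\le D$ and $|g|\le|y|\le2D$ at all times. In particular,
$|\xi_0(z)|\le1$ and $|\xi_0(y)|\le2$. The zeroth entry of any row is at most $1/H$ times
the norm of that row. Hence $|\xi_0(g)|\le2/H$ and, by \eqref{eq:rec},
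$|\xi_0(u)|\le1/H$. For $H\ge50$, the inequality $|\xi_0(z)|>3/4$ therefore implies
$y\ne0$ and $|x|^2\ge D^2/2$.

Let $K$ be an integer such that, with probability at least $1/2$, we have
$|\xi_0(z^{(k)})|\le3/4$ for some $k\le K$. It suffices to prove
$K>D^2M^{(2-\eta)L}$. Let $\tau$ be the minimum of $K$ and the first such $k$. For a
function $\Theta$ of the state, define
\[
[\Theta]=E\sum_{k<\tau}\frac{\Theta^{(k)}}{\cR^{(k)}},\qquad
\|\Theta\|_q=\big[|\Theta|^q\big]^{1/q}.
\]
This is integration against a finite positive measure, and
\begin{equation}\label{eq:dyn}
[\cL\Theta]=E\Theta^{(\tau)}-\Theta^{(0)},\qquad[\cR]=E\tau\le K .
\end{equation}
Put $\omega_j=[W_j]$. We have $E\xi_0(z^{(\tau)})^2\le1-7/32$ and
$|\xi_0b_0|\le CM^{-4}U_1^4$. For large $H$, \eqref{g1} with $\ell=0$ gives
\begin{equation}\label{eq:om1}
\omega_1\ge cM^4H^2D^2 .
\end{equation}

Let $\ell\in\{1,\dots,L\}$ maximize $\omega_\ell/(\theta M)^{4\ell}$, and put
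$\omega=\omega_\ell$. Then $\omega_j\le(\theta M)^{4(j-\ell)}\omega$ for all $j$, and in
particular $\omega\ge\omega_1>0$. Write $o(\omega)$ for a quantity of absolute value at
most $C_MH^{-1}\omega$. Thus $[\err_j]=o(\omega)$ for $j\le\ell$. Since
$G_\ell^{(0)}=0$, \eqref{g5} and \eqref{eq:dyn} give, for large $H$,
\begin{equation}\label{eq:J}
[J_\ell^4]\ge c\omega .
\end{equation}
We claim that $\ell=L$. Suppose instead that $\ell<L$, and put $P=t_+t_-$ at level
$\ell$. Steps 2 and 3 give incompatible bounds for $[\sigma^2P]$.

\smallskip\noindent\emph{Step 2: an upper bound for $|[\sigma^2P]|$.}
We have $M|\xi_j|\le U_{j+1}$ and $|b_j|\le C(U_j^3+M^{-3}U_{j+1}^3)$. By the choice of
$\ell$,
\begin{equation}\label{eq:norms}
\begin{aligned}
\|\xi_\ell\|_4&\le\theta\omega^{1/4},&\qquad\|b_\ell\|_{4/3}&\le C\omega^{3/4},\\
\|\xi_{\ell-1}\|_4&\le M^{-1}\omega^{1/4},&\|b_{\ell-1}\|_{4/3}&\le C(\theta M)^{-3}\omega^{3/4}.
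\end{aligned}
\end{equation}
For large $H$, \eqref{g1}, \eqref{eq:dyn} and H\"older's inequality yield
\begin{equation}\label{eq:term}
H^2E\xi_\ell(z^{(\tau)})^2\le C\theta\omega,\qquad
H^2E\xi_{\ell-1}(z^{(\tau)})^2\le C\theta^{-3}M^{-4}\omega .
\end{equation}
When $\ell=1$, the second bound follows instead from $|\xi_0(z)|\le1$ and \eqref{eq:om1}.

The product $\xi_{\ell-1}(z)\xi_\ell(z)$ starts at zero. By \eqref{g2},
\eqref{eq:norms}, \eqref{eq:term} and the Cauchy--Schwarz inequality,
\[
\big|[M\xi_{\ell-1}b_\ell]\big|\le C\big((\theta M)^{-1}+(\theta M)^{-2}\big)\omega+o(\omega)
\le C\theta\omega .
\]
On the other hand, $M\xi_{\ell-1}=\sigma-\xi_\ell$ and
$F_\ell^-=8\sigma^3-6\sigma P-8(\sigma-2\xi_\ell)^3$. Hence
\[
M\xi_{\ell-1}b_\ell=-6\sigma^2P+O\big(|\xi_\ell|U_\ell^3+M^{-3}U_\ell U_{\ell+1}^3\big).
\]
By H\"older's inequality, the remainder contributes at most $C(\theta+\theta^3)\omega$.
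We conclude that
\begin{equation}\label{eq:upperP}
\big|[\sigma^2P]\big|\le C\theta\omega .
\end{equation}

\smallskip\noindent\emph{Step 3: a lower bound for $|[\sigma^2P]|$.}
We have $J_\ell\le|\sigma|+|\xi_\ell|$ and $S\ge2\sigma^4$. For small $\theta$,
\eqref{eq:J} and \eqref{eq:norms} give $[S]\ge c\omega$. Since
$t_+^2+t_-^2=4\sigma^2-2P$, identity \eqref{g4} gives
\begin{equation}\label{eq:P}
4[\sigma^2P]=(1-s)[S]+2[P^2]+s^{-1}E\pi_\ell(z^{(\tau)})^2+o(\omega).
\end{equation}
If $s<1$, the right-hand side is at least $(1-s)[S]+o(\omega)$.

Now let $s>1$. By \eqref{eq:om1} and \eqref{eq:term}, both $\Psi_\ell^{(0)}\le M^2$ and
$E\sigma(z^{(\tau)})^2$ are $o(\omega)$. From \eqref{g3} and the inequality
$\pi_\ell(z)^2\le2\Psi_\ell+2\sigma(z)^2$, we get
\[
2[P^2]+s^{-1}E\pi_\ell(z^{(\tau)})^2\le2\big([P^2]+E\Psi_\ell^{(\tau)}\big)+o(\omega)
\le2(s-1)^2[S]+o(\omega).
\]
So \eqref{eq:P} gives $4[\sigma^2P]\le-(s-1)(3-2s)[S]+o(\omega)$.

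We have $|s-1|\ge\delta$ and $3-2s\ge3-2/(1-\bar\gamma)>0$. In both cases,
$|[\sigma^2P]|\ge c\delta\omega$ for large $H$. This contradicts \eqref{eq:upperP} when
$\theta$ is a sufficiently small multiple of $\delta$. Hence $\ell=L$.

\smallskip\noindent\emph{Step 4: counting the iterations.}
Since $\ell=L$, \eqref{eq:J} gives $[J_L^4]\ge c(\theta M)^{4L-4}\omega_1$. Each function
$Q$ in Lemma~\ref{lem4} starts at zero. By \eqref{eq:dyn},
$[\xi_j^6]\le(C_1M)^6[\xi_{j-1}^6]$ for $1\le j\le L$, where $C_1\ge1$ depends only on
$\bar\gamma$. Also $[\xi_0^6]\le4[\xi_0^4]\le4\omega_1$. Thus
$[J_L^6]\le8(C_1M)^{6L}\omega_1$. By \eqref{eq:R}, \eqref{eq:dyn} and the Cauchy--Schwarz
inequality,
\[
K\ge[J_L^2]\ge\frac{[J_L^4]^2}{[J_L^6]}
\ge c(\theta M)^{-8}\big(\theta^8C_1^{-6}M^2\big)^L\omega_1 .
\]
Choose $M$ with $M^\eta\ge C_1^6\theta^{-8}$. By \eqref{eq:om1}, we have
$c(\theta M)^{-8}\omega_1>D^2$ for large $H$. Then $K>D^2M^{(2-\eta)L}$, which proves (2).
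\end{proof}

\begin{corollary}\label{cor2}
Let $\gamma\ne\gamma'$ lie in $[0,\bar\gamma]$, and let $r\in[0,2)$ and $\eta\in(0,1)$.
There is a sequence of $13L\times(3L+1)$ matrices, with at most four nonzero entries per
row and $\log\kappa\asymp L$, such that
\[
T_{\gamma'}(\varepsilon)=O\big(\kappa^r\log\kappa\,\log(\kappa/\varepsilon)\big),\qquad
T_\gamma(\varepsilon)\ge\kappa^{1+r/2-\eta}
\]
for all large $L$, all $p\ge1$ and all $\varepsilon\in(0,1/8)$. The implied constants do
not depend on $L$, $p$ or $\varepsilon$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm2} with $\gamma_*=\gamma'$, $\delta=|\gamma-\gamma'|$ and
$D=M^{2Lr/(2-r)}$. Then $\kappa\asymp M^{4L/(2-r)}$ and $D^2\asymp\kappa^r$, so part (1)
gives the first bound. In part (2) we have $\cI=2|X_*|^2$. Hence
$E|X^{(k)}-X_*|^2\ge\cI/8$ for all $k$ up to
$D^2M^{(2-\eta)L}\asymp\kappa^{1+r/2}M^{-\eta L}$. Since
$M^{\eta L}=O(\kappa^{\eta/2})$, the second bound follows for large $L$.
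\end{proof}

Take $r=0$. If $\gamma=0<\gamma'$, then MDREK needs $O(n(n+\log(1/\varepsilon)))$
iterations for every right-hand side, while DREK needs $\kappa^{1-\eta}=e^{\Omega(n)}$
iterations on an explicit one. If $\gamma'=0<\gamma$, then DREK is the fast method. In
that case Theorem~\ref{thm2} gives one matrix on which all parameters in
$[\delta,\bar\gamma]$ are slow.

\section{Conclusion}\label{sec4}

We have determined, up to a factor $\kappa^{o(1)}$ and a logarithm of the tolerance, the
largest gain and the largest loss that a constant momentum parameter in
$[0,\bar\gamma]$, $\bar\gamma<1/3$, can produce in the DREK method. Both equal $\kappa$,
however small the fixed positive parameter is. In particular, the advantage of MDREK
observed in \cite{Bao} can be exponentially large, but it does not hold for all matrices.
Our examples are worst-case constructions in exact arithmetic. Their row norms vary
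widely, and their constants are large and have not been optimized. We make no claim for
$\gamma\ge1/3$ or for momentum parameters chosen adaptively during the iteration.

\end{document}
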